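# An exact mean criterion for almost sure exponential stability of randomly switched linear systems with band-limited time variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For time-invariant Markov jump linear systems, almost sure exponential stability is equivalent to negative mean logarithmic growth, to exponential stability in probability, and to exponential stability of a small moment. We prove these equivalences for bounded time-varying linear subsystems whose coefficients extend, for large times, to bounded holomorphic functions on horizontal half-strips of every width. This class contains all bounded band-limited coefficients. The switching signal is semi-Markov, with an irreducible embedded chain and sojourn laws that have an absolutely continuous component and bounded mean residual life. The subsystems need not be stable, periodic, stationary or irreducible. Under these assumptions, almost sure exponential stability also survives arbitrary, sufficiently sparse corruption of the switching signal. The condition on the width is sharp. For a finite width $R$, the associated growth exponents differ by an amount that tends to zero as $R\to\infty$, but for every finite $R$ there are planar counterexamples to the equivalences.

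## I. Introduction

Stability of a randomly switched system can be understood in probability, in the $p$th moment, or almost surely. For linear time-invariant subsystems the relations among these notions are classical [2]. Let $\Phi(t,0)$ be the transition matrix. By the Furstenberg–Kesten theorem [3], almost sure exponential stability holds exactly when

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\ln\|\Phi(t,0)\|<0. \tag{1}$$

It is also equivalent to exponential stability of the $p$th moment for small $p>0$. This goes back to Arnold [4] and was established for jump linear systems by Fang and Loparo [5], [6].

For time-varying subsystems, the usual tool is a family of indefinite multiple Lyapunov functions, $\dot V_i\le\lambda_i(t)V_i$. Liu, He and Jiang [1] bound the integral of each $\lambda_i$ over a sojourn by a function of the sojourn time, and deduce almost sure stability from the means of these bounds. Their condition covers nonlinear systems, but it is only sufficient. They point out that it is conservative and needs some stable subsystems. This raises the question of whether any condition on means characterizes almost sure exponential stability in the time-varying case.

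The natural candidate is (1), but no ergodic theorem applies to a general time variation. The closest result is due to Gorodetski and Kleptsyn [7]. They prove a strong law and two-sided large deviation bounds for independent, non-identically distributed matrices. They assume that no measure on projective space, and no finite union of proper subspaces, has a deterministic image. Goldsheid [8] proves exponential growth under a related condition, and Hafouta [9] obtains limit theorems under projective contraction. Hypotheses of this kind are restrictive in control. Those of [7], for instance, exclude every cascade.

We replace nondegeneracy by regularity in time. Our results concern linear systems with bounded coefficients and semi-Markov signals satisfying Assumption 1 below.

- If the coefficients are eventually bounded and holomorphic on half-strips of every width, then (1) is necessary and sufficient for exponential stability almost surely, in probability, and in a small moment. It is also equivalent to stability under sufficiently sparse corruption of the signal (Theorem 9).
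- For such coefficients and Markov switching, coupled multiple Lyapunov functions exist whenever the system is almost surely exponentially stable (Corollary 10).
- For one half-strip of large width, the corresponding exponents agree up to a small error. This error does not depend on the size of the holomorphic extension (Theorem 8).
- No finite width gives the exact equivalences. An almost surely exponentially stable system can have all moments unbounded, and a system satisfying (1) can be almost surely unbounded (Theorem 11).

Section II sets up the model, Section III proves the positive results, and Section IV gives the counterexamples.

*Notations:* The state dimension is $n$, and $D=n^2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\langle U,X\rangle=\operatorname{tr}(U^TX)$. Inequalities between symmetric matrices refer to the semidefinite order.

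## II. Model formulation and preliminaries

Consider

$$\dot x(t)=A_{r(t)}(t)x(t),\qquad x(t)\in\mathbb R^n,\quad t\ge0, \tag{2}$$

where $r(t)\in\mathbb S=\{1,\dots,M\}$. The $A_i$ are piecewise continuous and $\|A_i(t)\|\le a$, with $a\ge1$.

For a measurable signal $\sigma$, let $\Phi_\sigma(t,s)$ be the transition matrix, so that $\|\Phi_\sigma(t,s)\|\le e^{a|t-s|}$. We write $\Phi=\Phi_r$, and $\Phi_i$ for the constant signal $i$. Let $d_t(\sigma,r)$ be the number of integers $0\le k<t$ such that $\sigma\ne r$ somewhere on $[k,k+1)$.

**Assumption 1.** The signal $r$ is a semi-Markov process that starts a sojourn at time $0$. Its embedded chain $[p_{ij}]$ is irreducible, and self-transitions are allowed. Whenever $p_{ij}>0$, the law of the sojourn time $S_{ij}>0$ preceding a transition from $i$ to $j$ has a nonzero absolutely continuous component, and

$$\sup_{s\ge0:\ \mathbb P(S_{ij}>s)>0}\mathbb E[S_{ij}-s\mid S_{ij}>s]<\infty .$$

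Exponential, gamma, phase-type and uniform sojourn laws are all admissible.

**Definition 1.** The coefficients have *width $R$* if, for some $t_R\ge 0$, the restriction of each $A_i$ to $(t_R,\infty)$ extends to a bounded holomorphic function on $\{\operatorname{Re}z>t_R,\ |\operatorname{Im}z|<R\}$. They have *infinite width* if they have width $R$ for every $R$. Both $t_R$ and the bound may depend on $R$.

**Remark 1.** Bounded band-limited functions have infinite width. These include trigonometric polynomials with arbitrary real frequencies. So do $e^{-t}$, bounded rational functions, $\sin\sqrt t$ and $\sin\ln(1+t)$. The class is closed under sums, products and application of entire functions. The function $1/(2+\cos t)$ has only finite width.

**Definition 2.** Put $L(t)=\mathbb E\ln\|\Phi(t,0)\|$ and

$$\lambda_{\rm mean}=\limsup_{t\to\infty}\frac{L(t)}t,\qquad \lambda_{\rm pr}=\inf\{\lambda:\mathbb P(\|\Phi(t,0)\|>e^{\lambda t})\to0\},$$

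$$\lambda_{\rm as}=\limsup_{t\to\infty}\frac{\ln\|\Phi(t,0)\|}t,\qquad \lambda_p=\limsup_{t\to\infty}\frac{\ln\mathbb E\|\Phi(t,0)\|^p}{pt},$$

and let $\lambda_{0+}=\lim_{p\downarrow0}\lambda_p$. System (2) is *almost surely globally exponentially stable* (GES a.s.) if $\lambda_{\rm as}<0$ a.s. It is *exponentially stable in probability* if $\lambda_{\rm pr}<0$, and *$p$th moment exponentially stable* if $\lambda_p<0$.

Testing on a basis of initial states shows that this notion of GES a.s. agrees with that of [1].

We next single out pieces of the signal on which the switching times can be varied freely. Take a closed path of the embedded chain that starts at mode $1$ and visits every mode, and repeat it $D+1$ times. Call the result $(i_1,\dots,i_N,i_{N+1})$, where $i_1=i_{N+1}=1$. Let $N_1$ be the number of indices $l\le N$ with $i_l=1$.

Cut $r$ at the start of its first sojourn in mode $1$, and at the start of every $N_1$th such sojourn afterwards. The pieces between cuts are i.i.d., and we call them *cycles*. With positive probability a cycle has the mode sequence $(i_1,\dots,i_N)$. In that case the law of its transition epochs $(s_1,\dots,s_N)$, measured from its start, has a nonzero absolutely continuous component. It therefore dominates a positive multiple of Lebesgue measure on a bounded Borel set $\mathcal E$ of positive measure. After shrinking $\mathcal E$, every nonempty section $\{s_N=\text{const}\}$ has $(N-1)$-dimensional measure at least some $c_0>0$.

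By the standard splitting construction, we can *mark* cycles using independent auxiliary coins, with the following properties:

- The pairs (cycle, mark) are i.i.d., and a cycle is marked with positive probability.
- A marked cycle has modes $(i_1,\dots,i_N)$ and epochs uniformly distributed on $\mathcal E$.

Let $y(t)$ be the Markov process formed by $r(t)$ and the age of the current sojourn, and let $\mathcal F_t$ be its filtration.

**Lemma 1.** *Under Assumption 1 there is a constant $C_0\ge1$ such that:*

*(a) for all $s\ge0$ and $\tau>0$, $\ \mathbb P([s,s+\tau]\text{ contains no marked cycle}\mid\mathcal F_s)\le C_0/\tau$;*

*(b) copies of $y$ started from any two states can be coupled to agree after a time with mean at most $C_0$.*

*Proof.* Given $\mathcal F_s$, the remainder of the current sojourn has uniformly bounded mean. By irreducibility, so does the time to the next cut. The later cycles and their marks are independent of $\mathcal F_s$. By Wald's identity, the first marked one ends after a time of bounded mean. Markov's inequality gives (a).

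The process $y$ is regenerative. Its cycle length has finite mean and a nonzero absolutely continuous component. Hence the law of $y(t)$, started from $(1,0)$, converges in total variation [10, Sec. VI.1]. The time to reach $(1,0)$ has bounded mean, so this convergence is uniform in the initial state. At some fixed time, any two such laws are therefore within distance $1/2$. Maximal coupling at the multiples of that time gives (b). ∎

The variable $\lambda_{\rm as}$ does not change when $r$ is altered on a bounded interval. By Lemma 1(b) and Lévy's zero–one law, it is a.s. constant. Moreover,

$$\lambda_{\rm mean}\le\lambda_{\rm pr}\le\lambda_{\rm as}\le\lambda_{0+}. \tag{3}$$

The first inequality holds because $t^{-1}\ln\|\Phi(t,0)\|$ is bounded. The second is immediate. The third follows from Markov's inequality and the Borel–Cantelli lemma at integer times.

We use two known facts from linear algebra.

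**Lemma 2.** *(a) (Bochi [11, Theorem A].) For each $d$ there is $C(d)\ge1$ with the following property. Let $\Sigma$ be a bounded set of operators on a $d$-dimensional normed space, with joint spectral radius $\hat\rho(\Sigma)$. Then every product of $d$ elements of $\Sigma$ has norm at most $C(d)\hat\rho(\Sigma)\sup_{A\in\Sigma}\|A\|^{d-1}$, in the induced operator norm.*

*(b) (Rockafellar [12].) Call a nonzero vector of a subspace of $\mathbb R^d$ elementary if its support is minimal. Elementary vectors with equal supports are proportional. Every vector $v$ of the subspace is a sum of at most $d$ elementary vectors $v'$, each satisfying $|v'_l|\le|v_l|$ for all $l$.*

Part (a) is stated over $\mathbb C$ in [11], and the real case follows by complexification. The next lemma is an estimate of the classical Cartan type.

**Lemma 3.** *Given $k\ge1$, $\rho>0$, $\theta\in(0,1)$ and $\eta>0$, there is $R>\rho$ with the following property. Let $f$ be holomorphic with $|f|\le1$ on the polydisc of radius $R$ in $\mathbb C^k$. Let $\mu$ be the maximum of $|f|$ on the closed polydisc of radius $\rho$. Then the set $\{t\in[-\rho,\rho]^k:|f(t)|^{1-\theta}<\mu\}$ has measure at most $\eta$.*

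*Proof.* By scaling, take $\rho=1$. Below, $C$ denotes absolute constants and $R$ is large.

First let $k=1$ and $f\not\equiv0$. Then $-\ln|f|$ is the sum of a nonnegative harmonic function and the Green functions

$$G(z,\zeta)=\ln\left|\frac{R^2-\bar\zeta z}{R(z-\zeta)}\right|$$

of the zeros $\zeta$ of $f$. We claim that each summand $u$ satisfies

$$\frac12\int_{-1}^1u(t)\,dt\le\Big(1+\frac C{\ln R}\Big)u(z_0),\qquad |z_0|\le1. \tag{4}$$

For the harmonic part, and for $|\zeta|\ge\sqrt R$, this follows from Harnack's inequality on the disc of radius $\sqrt R$. For $|\zeta|<\sqrt R$ and $|z|\le1$, we have $G(z,\zeta)=\ln(R/|z-\zeta|)+O(1)$. Thus $G(z_0,\zeta)\ge\frac12\ln R-C$, while the average of $G(t,\zeta)-G(z_0,\zeta)$ over $[-1,1]$ is at most $C$. This proves (4), and summing gives (4) for $u=-\ln|f|$.

For general $k$, the set in question is empty unless $0<\mu<1$. Apply (4) in one variable at a time, starting from a point where $|f|=\mu$. The nonnegative function $\ln(\mu/|f|)$ then has average at most $((1+C/\ln R)^k-1)\ln(1/\mu)$ on the cube. On the set in question it exceeds $\theta\ln(1/\mu)$. Markov's inequality completes the proof. ∎

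## III. Main results

### A. An illustrative example

If $n=1$, then $\ln|\Phi(t,0)|=\int_0^tA_{r(s)}(s)\,ds$. Changing $r$ on a unit interval changes this quantity by at most $2a$. It therefore concentrates about its mean, and the exponents in (3) coincide.

This argument fails for $n=2$. Let $H=\operatorname{diag}(e,e^{-1})$. The product $H^kXH^k$ has norm $e^{2k}$ if $X=I$, and norm $1$ if $X$ is a rotation by $\pi/2$. One random factor can thus decide the growth rate over an arbitrarily long period.

We will construct an upper bound for $\ln\|\Phi\|$ that is insensitive to any one block of the signal. It adds to each block a small multiple of everything that switching could have done there. The main task is to show that, for coefficients of large width, this envelope barely exceeds $\ln\|\Phi\|$ in the mean.

### B. An envelope for the transition matrix

For a finite list $\mathbf B=(B_j)$ of $n\times n$ matrices, write

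$$|U|_{\mathbf B}^2=\sum_j\langle U,B_j\rangle^2,\qquad \mathbf B[P]=\sum_jB_jPB_j^T,\qquad X\mathbf B=(XB_j).$$

The map $P\mapsto\mathbf B[P]$ is linear and preserves order. Since $z^T\mathbf B[xx^T]z=|zx^T|_{\mathbf B}^2$,

$$|\cdot|_{\mathbf B}\le c\,|\cdot|_{\mathbf B'}\quad\Longrightarrow\quad\mathbf B[P]\le c^2\mathbf B'[P]\ \text{ for all }P\ge0. \tag{5}$$

We also use

$$0<P\le P'\quad\Longrightarrow\quad P'\le\frac{\det P'}{\det P}\,P, \tag{6}$$

which holds because all eigenvalues of $P^{-1}P'$ are at least $1$.

Fix a block $[s,s+\tau]$. For $t$ in the block, put

$$\Psi(t)=\Phi_1(t,s),\qquad B_i(t)=\Psi(t)^{-1}\big(A_i(t)-A_1(t)\big)\Psi(t).$$

Then $\|B_i(t)\|\le\beta:=2ae^{2a\tau}$. Let $\Lambda=2\beta\max_{d\le D}C(d)$.

A *word of length $q$* is a product of $q$ matrices $B_i(t)/\Lambda$, with arbitrary modes and with times from the block in any order. The word of length $0$ is $I$. Let $\mathcal W$ be the closed absolutely convex hull of all words. Then $\mathcal W\mathcal W\subset\mathcal W$, and every element of $\mathcal W$ has spectral norm at most $1$.

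The matrix $\Psi(t)^{-1}\Phi_\sigma(t,t')\Psi(t')$ is the transition matrix of $\dot z=B_{\sigma(t)}(t)z$. Its Peano–Baker series gives

$$\Psi(t)^{-1}\Phi_\sigma(t,t')\Psi(t')\in e^{\Lambda\tau}\mathcal W \tag{7}$$

for every signal $\sigma$ and all $t,t'$ in the block, in either order. Define the deterministic seminorm

$$h(U)=\max_{W\in\mathcal W}|\langle U,\Psi(s+\tau)W\rangle|.$$

**Lemma 4.** *(a) The absolute value of a linear functional has the same supremum on $\mathcal W$ as on the words of length less than $D$.*

*(b) Let $C_1=2ne^{\Lambda\tau}$. There is a list $\mathbf W$ of at most $D$ words such that, for every signal $\sigma$ and $X=\Phi_\sigma(s+\tau,s)$,*

$$|\langle U,X\rangle|\le C_1h(U),\qquad C_1^{-1}h(U)\le|U|_{X\mathbf W}\le C_1h(U).$$

*Proof.* Give the span of $\mathcal W$ the norm whose unit ball is $\mathcal W$. The left multiplications by the matrices $B_i(t)/\Lambda$ have operator norm at most $1$. Their joint spectral radius is at most $\beta/\Lambda$, as one sees by computing it in the spectral norm. By Lemma 2(a), every word of length at least $D$ lies in $\frac12\mathcal W$. This proves (a).

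By (a), the words of length less than $D$ span this space. Choose among them a basis $\mathbf W$ whose volume is at least half the supremum. By Cramer's rule, each such word has coordinates of modulus at most $2$ in this basis. Put $h_X(U)=\max_{W\in\mathcal W}|\langle U,XW\rangle|$. Part (a) gives

$$h_X(U)/(2n)\le|U|_{X\mathbf W}\le n\,h_X(U).$$

By (7), $e^{-\Lambda\tau}h\le h_X\le e^{\Lambda\tau}h$. Since $I\in\mathcal W$, (b) follows. ∎

The next lemma is the only place where the width is used.

**Lemma 5.** *Given $\tau\ge1$ and $\theta,\eta\in(0,1)$, there is $R=R(\tau,\theta,\eta,N,c_0)$ such that coefficients of width $R$ admit an integer $t_*$ and a constant $C_2\ge1$ with the following property.*

*Let $s\ge t_*$, and let a marked cycle occupy $[v,w]\subset[s,s+\tau]$. Fix $v$, $w$ and the signal outside $[v,w]$. Let the $N-1$ inner epochs be uniform on the corresponding section of $\mathcal E$. Then $X=\Phi(s+\tau,s)$ satisfies, for every $U$,*

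$$h(U)\le C_2|U|,\qquad\mathbb P\big(h(U)>C_2|\langle U,X\rangle|^{1-\theta}|U|^\theta\big)\le\eta. \tag{8}$$

*Proof.* Take $R$ from Lemma 3 with $k=N-1$, $\rho=\tau+1$ and measure bound $c_0\eta$. Let $t_*\ge t_R+R$. As a function of the inner epochs, $\langle U,X\rangle$ equals

$$f(z)=\big\langle U,\ \Phi(s+\tau,w)\,\Phi_{i_N}(w,z_{N-1})\cdots\Phi_{i_1}(z_1,v)\,\Phi(v,s)\big\rangle .$$

This function is holomorphic for $|z_l-s|<R$. It satisfies $|f|\le C|U|$ there, with $C$ independent of the block and of the signal. Let $\mu$ be the maximum of $|f|$ for $|z_l-s|\le\rho$. We claim that

$$h(U)\le e^{2\Lambda\tau}\mu. \tag{9}$$

Take $q<D$, modes $j_1,\dots,j_q\ne1$, and times $u_1,\dots,u_q$ in the block. The sequence $(1,j_1,1,\dots,j_q,1)$ is a subsequence of $(i_1,\dots,i_N)$. Choose $z$ so that all sojourns outside this subsequence have length zero, and the sojourn in $j_l$ runs from $u_l$ to $u_l+\zeta_l$, where $|\zeta_l|\le1$. This is allowed, because the arguments of $f$ need not be real or ordered. The product from $v$ to $w$ becomes $\Psi(w)Z_q\cdots Z_1\Psi(v)^{-1}$, where

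$$Z_l=\Psi(u_l+\zeta_l)^{-1}\Phi_{j_l}(u_l+\zeta_l,u_l)\Psi(u_l),\qquad\frac{dZ_l}{d\zeta_l}\Big|_{\zeta_l=0}=B_{j_l}(u_l).$$

Apply Cauchy's estimate to the mixed derivative in $\zeta_1,\dots,\zeta_q$. Since $\Lambda\ge1$ and $B_1=0$, Lemma 4(a) gives

$$|\langle U,\Psi(s+\tau)G'WG\rangle|\le\mu\qquad\text{for all }W\in\mathcal W,$$

where $G=\Psi(v)^{-1}\Phi(v,s)$ and $G'=\Psi(s+\tau)^{-1}\Phi(s+\tau,w)\Psi(w)$. The inverses of $G$ and $G'$ lie in $e^{\Lambda\tau}\mathcal W$ by (7). Hence $\mathcal W\subset e^{2\Lambda\tau}G'\mathcal WG$, which proves (9).

By Lemma 3, $\mu\le|f(z)|^{1-\theta}(C|U|)^\theta$ for all real epochs outside a set of measure $c_0\eta$. The section has measure at least $c_0$, so the second part of (8) follows. The first part holds once $C_2\ge\sqrt n\,e^{a\tau}$. ∎

Estimate (8) concerns one functional at a time. We need a seminorm that controls all functionals at once, yet is rarely much larger than $|\langle U,X\rangle|$ on the functionals that actually occur. We build it by sampling. The leave-one-out argument in part (a) below is similar to that used for leverage scores in [13].

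**Lemma 6.** *Let $U_0,\dots,U_J$ be i.i.d. random matrices, independent of a random matrix $X$. Define the quadratic form*

$$|U|_*^2=\min_{c\in\mathbb R^J}\Big\{\sum_{j=1}^Jc_j^2\langle U_j,X\rangle^2+\Big|U-\sum_{j=1}^Jc_jU_j\Big|^2\Big\}.$$

*(a) We have $\mathbb P(|U_0|_*>n|\langle U_0,X\rangle|)\le D/(J+1)$.*

*(b) If (8) holds, then with probability at least $1-2^{J+D}\eta$,*

$$h(U)\le C_3|U|_*^{1-\theta}\quad\text{for all }U\text{ with }|U|=1, \tag{10}$$

*where $C_3=C_2(1+2(J+D)\sqrt J)$.*

*Proof.* Put $w_j=|\langle U_j,X\rangle|$.

(a) For $\zeta>0$, choose among the matrices $U_j/(w_j+\zeta)$, $0\le j\le J$, a basis of their span with maximal volume. Some index set $\mathcal B$ is chosen along a sequence $\zeta\downarrow0$. By Cramer's rule, each $U_j$ equals $\sum_{l\in\mathcal B}c_lU_l$ with $|c_l|(w_l+\zeta)\le w_j+\zeta$ along this sequence. Hence $|c_l|w_l\le w_j$.

Call $j$ exceptional if $U_j$ is not a combination of the other $J$ matrices with $\sum_l c_l^2w_l^2\le Dw_j^2$. Only indices in $\mathcal B$ can be exceptional, so there are at most $D$ of them. By exchangeability, the index $0$ is exceptional with probability at most $D/(J+1)$.

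(b) Condition on $U_1,\dots,U_J$, and consider the subspace $\{(c,V):V=\sum_j c_jU_j\}$ of $\mathbb R^{J+D}$. Up to scaling it has at most $2^{J+D}$ elementary vectors $(c',V')$. By (8), with the stated probability they all satisfy

$$h(V')\le C_2|\langle V',X\rangle|^{1-\theta}|V'|^\theta .$$

Let $|U|=1$, let $c$ attain the minimum, and put $V=\sum_j c_jU_j$. Then

$$|U-V|\le|U|_*\le1,\qquad|V|\le2,\qquad\sum_j|c_j|w_j\le\sqrt J\,|U|_* .$$

Decompose $(c,V)$ by Lemma 2(b). Each summand has $|V'|\le2$ and $|\langle V',X\rangle|\le\sqrt J|U|_*$. Add the resulting bounds for $h(V')$ to $h(U-V)\le C_2|U|_*$ to obtain (10). ∎

Diagonalize $|U|_*^2=\sum_{j=1}^Dl_j^2\langle U,E_j\rangle^2$, with orthonormal $E_j$ and $0\le l_j\le1$. Define the lists $\mathbf E^\alpha=(l_j^\alpha E_j)_j$ for $0\le\alpha\le1$, with $0^0=1$. By (5), the maps $\mathbf E^\alpha[\cdot]$ do not depend on the chosen eigenbasis. If (10) holds, expanding $U$ in this basis gives

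$$h(U)\le nC_3|U|_{\mathbf E^{1-\theta}}\quad\text{for all }U. \tag{11}$$

We now define the envelope. Given $\theta\in(0,1)$, fix integers $J,\tau$ and a number $\eta$ with

$$J\ge D^2/\theta^2,\qquad\tau\ge\max\{C_0,\ln(1+D)\}/\theta,\qquad\eta=2^{-J-D}\theta. \tag{12}$$

Let the coefficients have the width $R$ given by Lemma 5, and put $\kappa=1/(nC_1C_3)$. Let $t_k=t_*+k\tau$. For the block $[t_{k-1},t_k]$, let $\mathbf W_k$ be the list from Lemma 4, and let $X_k=\Phi_\sigma(t_k,t_{k-1})$. Set $Q_0=I$ and

$$Q_k=X_k\big(Q_{k-1}+\kappa^2\mathbf W_k[Q_{k-1}]\big)X_k^T,\qquad Y_m(\sigma)=\tfrac12\ln\operatorname{tr}Q_m. \tag{13}$$

**Lemma 7.** *Under Assumption 1 and with these choices, the following hold for every $m$.*

*(a) $Y_m(\sigma)\ge\ln|\Phi_\sigma(t_m,t_0)|$ for every signal $\sigma$.*

*(b) Changing $\sigma$ on one block changes $Y_m(\sigma)$ by at most $K=\ln(2C_1^2/\kappa)$.*

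*(c) $\mathbb E\big[Y_m(r)-\ln|\Phi(t_m,t_0)|\big]\le13na\theta m\tau$.*

*Proof.* Part (a) follows by dropping the terms with $\kappa$ in (13).

The $k$th step of (13) is the map associated with the list $(X_k,\kappa X_k\mathbf W_k)$. By Lemma 4(b), the seminorm of this list lies between $\kappa h/C_1$ and $2C_1h$ for every signal. Part (b) follows from (5), because the later steps are linear and preserve order.

For (c), take $\sigma=r$. The proof has four steps. Two of them use a telescoping sum of log-determinants, a device familiar from least squares theory [14].

*Step 1: Conditional independence.* In each block that contains a marked cycle, select the first such cycle. The selection depends only on the cuts and the marks. Let $\mathcal G$ be generated by the cuts, the marks, and the signal outside the selected cycles. Given $\mathcal G$, the matrices $X_1,\dots,X_m$ are independent, and (8) holds in every block that contains a marked cycle.

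Put $G_k=X_m\cdots X_{k+1}$, with $G_m=I$. Let $\xi,\xi'$ be uniformly chosen standard basis vectors, independent of each other and of everything else. For each $k$, draw $J$ copies of $(G_k,\xi,\xi')$ from its conditional law given $\mathcal G$. Given $\mathcal G$, all copies are to be independent of each other and of $r$. Let $\mathcal H_k$ be generated by $\mathcal G$, by $X_1,\dots,X_k$, and by the copies drawn for the indices up to $k$.

*Step 2: An auxiliary recursion that stays close to $\Phi$.* We construct $\mathcal H_k$-measurable matrices $P_k>0$, starting from $P_0=I$. Given $P_{k-1}$, put

$$U_0=G_k^T\xi\,\xi'^TP_{k-1}^{1/2},\qquad\text{so that}\qquad\langle U_0,B\rangle=\xi^TG_kBP_{k-1}^{1/2}\xi' .$$

Define $U_1,\dots,U_J$ in the same way from the $J$ copies. Conditionally on $\mathcal H_{k-1}$, Lemma 6 applies with $X=X_k$ and produces lists $\mathbf E_k^\alpha$. For $0\le u\le1$, set

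$$P_k(u)=X_kP_{k-1}X_k^T+u\,\mathbf E_k^1[P_{k-1}],\qquad g_k(u)=\ln\frac{\det P_k(u)}{\det P_k(0)}.$$

The function $g_k$ is continuous and nondecreasing, and $g_k(0)=0$.

Let $\gamma_k$ be the smallest $\gamma\ge0$ with $\mathbb P(g_k(1)>\gamma\mid\mathcal H_{k-1})\le\theta$. Let $u_k$ be the largest $u\in[0,1]$ with $g_k(u)\le\gamma_k$, and set $P_k=P_k(u_k)$. Put $\Gamma_k=g_k(u_k)=\min\{g_k(1),\gamma_k\}$. By minimality of $\gamma_k$, we have $\mathbb P(g_k(1)\ge\gamma_k\mid\mathcal H_{k-1})\ge\theta$. Therefore

$$\mathbb P(u_k<1\mid\mathcal H_{k-1})\le\theta,\qquad\mathbb E[\Gamma_k\mid\mathcal H_{k-1}]\ge\theta\gamma_k. \tag{14}$$

We have $\|P_m\|\le((1+D)e^{2a\tau})^m\le e^{3am\tau}$ and $|\det X_k|\ge e^{-na\tau}$. Hence

$$\sum_{k=1}^m\Gamma_k=\ln\det P_m-2\sum_{k=1}^m\ln|\det X_k|\le5nam\tau. \tag{15}$$

Let $H_k=\ln\operatorname{tr}(G_kP_kG_k^T)$. Then $H_0=2\ln|\Phi(t_m,t_0)|$ and $H_m=\ln\operatorname{tr}P_m$. By (6), we always have $H_k-H_{k-1}\le\Gamma_k\le\gamma_k$.

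By Lemma 6(a), the inequality $|U_0|_*\le n|\langle U_0,X_k\rangle|$ holds for all $D$ values of $(\xi,\xi')$, except with conditional probability at most $D^2/(J+1)\le\theta^2$. When it does, summing its squares gives

$$\operatorname{tr}\big(G_k\mathbf E_k^1[P_{k-1}]G_k^T\big)\le D\operatorname{tr}\big(G_kX_kP_{k-1}X_k^TG_k^T\big),$$

and so $H_k-H_{k-1}\le\ln(1+D)\le\theta\tau$. By (14),

$$\mathbb E[H_k-H_{k-1}]\le\theta\tau+\theta^2\mathbb E\gamma_k\le\theta\tau+\theta\,\mathbb E\Gamma_k .$$

Summing and using (15), we obtain

$$\mathbb E\ln\operatorname{tr}P_m\le2\,\mathbb E\ln|\Phi(t_m,t_0)|+6na\theta m\tau. \tag{16}$$

*Step 3: Bad blocks cost little.* Call block $k$ *good* if it contains a marked cycle, (10) holds for it, and $u_k=1$. Otherwise call it *bad*. Put

$$\Delta_k=\ln\frac{\det(Q_{k-1}+\kappa^2\mathbf W_k[Q_{k-1}])}{\det Q_{k-1}}\ge0 .$$

As in (15), $\sum_k\Delta_k\le5nam\tau$.

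The variable $\Delta_k$ is a function of $X_1,\dots,X_{k-1}$. It is therefore measurable with respect to both $\mathcal F_{t_{k-1}}$ and $\mathcal H_{k-1}$. Given $\mathcal F_{t_{k-1}}$, the block contains no marked cycle with probability at most $\theta$, by Lemma 1(a). Given $\mathcal H_{k-1}$, a block that contains a marked cycle is bad with probability at most $2\theta$, by Lemma 6(b), (12) and (14). Thus

$$\mathbb E\sum_{k\text{ bad}}\Delta_k\le3\theta\sum_k\mathbb E\Delta_k\le15na\theta m\tau. \tag{17}$$

*Step 4: Interpolation.* For $0\le\alpha\le1$, let $T_0=I$ and

$$T_k=X_kT_{k-1}X_k^T+\mathbf 1_{\{k\text{ good}\}}\,\mathbf E_k^\alpha[T_{k-1}],\qquad Z(\alpha)=\operatorname{tr}T_m .$$

In a good block, Lemma 4(b) and (11) give $\kappa|\cdot|_{X_k\mathbf W_k}\le|\cdot|_{\mathbf E_k^{1-\theta}}$. By (5),

$$Q_k\le X_kQ_{k-1}X_k^T+\mathbf E_k^{1-\theta}[Q_{k-1}].$$

In a bad block, (6) gives $Q_k\le e^{\Delta_k}X_kQ_{k-1}X_k^T$. By induction,

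$$\ln\operatorname{tr}Q_m\le\ln Z(1-\theta)+\sum_{k\text{ bad}}\Delta_k. \tag{18}$$

Expanding the recursion shows that $Z(\alpha)$ is a finite sum of terms $cw^\alpha$ with $c,w\ge0$ independent of $\alpha$. Hölder's inequality gives $Z(1-\theta)\le Z(1)^{1-\theta}Z(0)^\theta$. Moreover,

$$Z(0)\le ne^{3am\tau},\qquad ne^{-2am\tau}\le Z(1)\le\operatorname{tr}P_m,$$

where the last inequality holds because $u_k=1$ in good blocks. Hence

$$\ln Z(1-\theta)\le\ln\operatorname{tr}P_m+5a\theta m\tau. \tag{19}$$

Combining (16)–(19) and dividing by $2$ proves (c). ∎

### C. Almost sure stability under semi-Markov switching

**Theorem 8.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. There is a number $R$, depending only on $\varepsilon$, $n$, $a$ and the law of $r$, with the following property. If the coefficients of (2) have width $R$, then there is $\delta>0$ such that, for all large $t$:*

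*(a) $\mathbb E\big|\ln\|\Phi(t,0)\|-L(t)\big|\le\varepsilon t$;*

*(b) outside an event of probability at most $e^{-\delta t}$, every signal $\sigma$ with $d_t(\sigma,r)\le\delta t$ satisfies*

$$\ln\|\Phi_\sigma(t,0)\|\le L(t)+\varepsilon t .$$

*In particular, $\lambda_{0+}\le\lambda_{\rm mean}+\varepsilon$.*

*Proof.* Use Lemma 7 with $\theta=\varepsilon/(52na)$. By (12) and Lemma 5, the required width depends only on the stated data.

Consider two histories up to $t_k$ that agree up to $t_{k-1}$, and couple their futures by Lemma 1(b). The resulting signals differ in at most $2+C_0$ blocks on average. The same bound holds for any two histories up to $t_0$. By Lemma 7(b), the Doob martingale of $Y_m(r)$ along $\mathcal F_{t_0},\dots,\mathcal F_{t_m}$ has increments bounded by $K'=(2+C_0)K$. Azuma's inequality gives

$$\mathbb P\big(|Y_m(r)-\mathbb EY_m(r)|>u\big)\le2\exp\Big(-\frac{u^2}{2(m+1)K'^2}\Big). \tag{20}$$

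Let $t_m\le t<t_{m+1}$. For every signal, $\ln\|\Phi_\sigma(t,0)\|$ and $\ln|\Phi_\sigma(t_m,t_0)|$ differ by at most $c_1=a(t_*+\tau)+\ln n$. By Lemma 7(a) and (c), the variable

$$\chi=Y_m(r)+c_1-\ln\|\Phi(t,0)\|$$

is nonnegative, and $\mathbb E\chi\le\varepsilon t/4+2c_1$. Together with (20), this gives

$$\mathbb E\big|\ln\|\Phi(t,0)\|-L(t)\big|\le\mathbb E|Y_m(r)-\mathbb EY_m(r)|+2\mathbb E\chi\le\varepsilon t/2+O(\sqrt t),$$

which proves (a).

If $d_t(\sigma,r)\le\delta t$, the two signals differ in at most $\delta t$ of the first $m$ blocks. By Lemma 7(a) and (b),

$$\ln\|\Phi_\sigma(t,0)\|\le L(t)+\mathbb E\chi+\big(Y_m(r)-\mathbb EY_m(r)\big)+K\delta t .$$

Take $u=\varepsilon t/4$ in (20), and choose $\delta\le\varepsilon/(4K)$ small enough. This proves (b).

Finally, (b) with $\sigma=r$ gives

$$\mathbb E\|\Phi(t,0)\|^p\le e^{p(L(t)+\varepsilon t)}+e^{(pa-\delta)t}.$$

Since $L(t)\ge-at$, the first term dominates when $p\le\delta/(2a)$. For such $p$ we get $\lambda_p\le\lambda_{\rm mean}+\varepsilon$. ∎

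**Theorem 9.** *Let Assumption 1 hold, and let the coefficients of (2) have infinite width. Then $t^{-1}(\ln\|\Phi(t,0)\|-L(t))\to0$ in $L^1$, and*

$$\lambda_{\rm mean}=\lambda_{\rm pr}=\lambda_{\rm as}=\lambda_{0+}. \tag{21}$$

*Moreover, the following are equivalent:*

1. *The mean condition (1) holds.*
2. *System (2) is exponentially stable in probability.*
3. *System (2) is GES a.s.*
4. *System (2) is $p$th moment exponentially stable for some $p>0$.*
5. *There are $\delta,\gamma>0$ such that, almost surely, every signal $\sigma$ with $\limsup_t d_t(\sigma,r)/t<\delta$ satisfies $\limsup_t t^{-1}\ln\|\Phi_\sigma(t,0)\|\le-\gamma$.*

*Proof.* Theorem 8 applies for every $\varepsilon$. This gives the $L^1$ convergence and, with (3), the identity (21). The equivalence of 1–4 follows. Statement 5 implies 3 on taking $\sigma=r$. If 1 holds, apply Theorem 8(b) with $\varepsilon<-\lambda_{\rm mean}$ and use the Borel–Cantelli lemma at integer times. This gives 5. ∎

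**Remark 2.** The function $L$ is Lipschitz, and its derivative $\lambda(t)$ is a deterministic rate of indefinite sign. Under the hypotheses of Theorem 9, system (2) is GES a.s. exactly when the solutions of the scalar equation $\dot z=\lambda(t)z$ decay exponentially. All subsystems may be unstable. The corrupted signal in statement 5 may depend on the whole future of $r$, and may switch arbitrarily fast on the corrupted intervals.

### D. Markov and renewal process switching

Assumption 1 holds for every irreducible Markov chain. It also holds for renewal switching in which the modes are drawn i.i.d. with positive probabilities, independently of the sojourn times, provided the common sojourn law has the two stated properties. Theorems 8 and 9 therefore apply to both. In the Markov case we also obtain a converse Lyapunov theorem.

**Corollary 10.** *Let $r$ be an irreducible Markov chain with generator $[q_{ij}]$, and let the coefficients have infinite width. Then (2) is GES a.s. if and only if there are $p,c,\gamma>0$ and continuous functions $V_i(t,x)$, each continuously differentiable along the solutions of subsystem $i$, such that*

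$$V_i(t,x)\ge c|x|^p,\qquad\dot V_i+\sum_jq_{ij}V_j\le-\gamma V_i. \tag{22}$$

*Here $\dot V_i$ is the derivative along subsystem $i$.*

*Proof.* Assume (22). The state is bounded on bounded time intervals, so Dynkin's formula shows that $e^{\gamma t}V_{r(t)}(t,x(t))$ is a supermartingale. Hence $\lambda_p<0$, and (3) gives GES a.s.

Conversely, Theorem 9 gives $p,\gamma,C>0$ with $\mathbb E\|\Phi(s,0)\|^p\le Ce^{-2\gamma s}$. Let $\mathbb E_{t,i}$ denote expectation for the chain started in mode $i$ at time $t$. We have $\|\Phi(s,t)\|\le e^{at}\|\Phi(s,0)\|$, and $\mathbb P(r(t)=i)$ is bounded away from zero for $t\ge1$. Hence

$$\mathbb E_{t,i}\|\Phi(s,t)\|^p\le C'e^{pat-2\gamma s},\qquad s\ge t\ge1 .$$

Conditioning on $r(1)$ extends this bound to $t<1$. The integral

$$V_i(t,x)=\int_t^\infty e^{\gamma(s-t)}\,\mathbb E_{t,i}|\Phi(s,t)x|^p\,ds$$

therefore converges locally uniformly and is continuous. Its part over $[t,t+1]$ is at least $e^{-pa}|x|^p$.

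Let $x(\cdot)$ solve subsystem $i$. Conditioning on the first jump gives

$$V_i(t,x(t))=\int_t^\infty e^{(\gamma+q_{ii})(s-t)}\Big(|x(s)|^p+\sum_{j\ne i}q_{ij}V_j(s,x(s))\Big)ds .$$

Differentiation yields $\dot V_i+\sum_jq_{ij}V_j=-\gamma V_i-|x|^p$. ∎

**Remark 3.** For $x\ne0$, (22) implies $\dot V_i/V_i+\sum_{j\ne i}q_{ij}\ln(V_j/V_i)\le-\gamma$. The Markov criterion of [1] combines the same two kinds of terms, but first bounds each of them separately over all states. In (22) they are evaluated at the same state.

## IV. Examples

The following construction shows that infinite width cannot be replaced by any finite width.

**Theorem 11.** *Let $r$ be the two-state Markov chain with $q_{12}=q_{21}=1$. For every $R\ge1$ there are planar systems (2) of width $R$, with $a=3$, of each of the following kinds:*

*(a) $\lambda_{\rm as}<0<\lambda_{0+}$. The system is GES a.s., but $\mathbb E\|\Phi(t,0)\|^p$ is unbounded for every $p>0$.*

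*(b) $\lambda_{\rm pr}<0<\lambda_{\rm as}$. The system satisfies (1) and is exponentially stable in probability, but $\|\Phi(t,0)\|$ is a.s. unbounded.*

*Proof.* Put $\rho=2R$. Let $(\ell_j)$ be a nondecreasing sequence with $\ell_j\ge\max\{j,\rho+1\}$ and $\ell_{j+1}\le2\ell_j$. Let $u_0=0$ and $u_j=u_{j-1}+2\ell_j$, and let $T_j$ be the midpoint of $I_j=[u_{j-1},u_j]$. Constants $C$ below may depend on $R$.

Let $s_0(t)$ equal $1$ for $t<T_1$ and change sign at each $T_j$. Let $s$ be its convolution with $\pi^{-1/2}e^{-t^2}$. Then $s$ is entire, $|s(z)|\le e^{(\operatorname{Im}z)^2}$, and $\int_{I_j}|s-s_0|\le C$. Define

$$c(t)=\sum_{j\ge1}\exp\Big(-\ell_j\Big(1+\frac{(t-T_j)^2}{\rho^2}\Big)\Big),\qquad A_1=\begin{bmatrix}s&c\\c&-s\end{bmatrix},\quad A_2=\begin{bmatrix}s&0\\0&-s\end{bmatrix}.$$

For $|\operatorname{Im}z|<R$, the $j$th term of $c(z)$ has modulus at most $e^{-3\ell_j/4}$. Thus the coefficients have width $R$. On the real axis their norms are at most $2$.

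Let $\Omega_j^i$ be the event that $r=i$ throughout $[T_j-\rho,T_j+\rho]$. Given $\mathcal F_{u_{j-1}}$, each of $\Omega_j^1$ and $\Omega_j^2$ has probability at least some $q=q(R)\in(0,1)$.

The off-diagonal coefficients are nonnegative, so the forward transition matrices are entrywise nonnegative. By comparison, replacing $s$ with $s_0$ changes each entry of $\Phi(u_j,u_{j-1})$ by at most a constant factor. Since $\int_{I_j}s_0=0$, expansion in powers of $c$ gives

$$\|\Phi(u_j,u_{j-1})\|\le C\big(1+e^{2\ell_j}(e^{\beta_j}-1)\big),\qquad\beta_j=\int_{I_j}c(t)\mathbf 1_{\{r(t)=1\}}\,dt .$$

The $j$th term of $c$ contributes at most $Ce^{-\ell_j}$ to $\beta_j$, and at most $Ce^{-2\ell_j}$ on $\Omega_j^2$. Every other midpoint is at distance at least $\ell_j/2$ from $I_j$. The other terms therefore contribute at most $C\ell_je^{-\ell_j^2/(4\rho^2)}\le Ce^{-2\ell_j}$. Thus

$$\ln\|\Phi(u_j,u_{j-1})\|\le\ell_j\big(1-\mathbf 1_{\Omega_j^2}\big)+C .$$

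Summing over the intervals gives

$$\ln\|\Phi(u_j,0)\|\le\frac{1-q}2\,u_j-M_j+Cj, \tag{23}$$

where $M_j=\sum_{k\le j}\ell_k\big(\mathbf 1_{\Omega_k^2}-\mathbb P(\Omega_k^2\mid\mathcal F_{u_{k-1}})\big)$ is a martingale.

For a lower bound, consider the entry of $\Phi(u_j,u_{j-1})$ that leads from the coordinate expanded by $s_0$ before $T_j$ to the one expanded after $T_j$. On $\Omega_j^1$ it is at least

$$C^{-1}\int_{T_j}^{T_j+1/\ell_j}e^{2\ell_j-2(t-T_j)}c(t)\,dt\ge\frac{e^{\ell_j}}{C\ell_j}.$$

The final coordinate for $I_j$ is the initial one for $I_{j+1}$, so these entries can be multiplied along consecutive intervals. On $\Omega_{l+1}^1\cap\dots\cap\Omega_j^1$ we obtain

$$\ln\|\Phi(u_j,u_l)\|\ge\frac{u_j-u_l}2-\sum_{k\le j}\ln(C\ell_k)=\frac{u_j-u_l}2-o(u_j). \tag{24}$$

In both examples below $\ell_j/u_j\to0$, so the exponents can be computed along $(u_j)$.

**Example 1.** Take $\ell_j=j+\rho$. Since $\sum_j\ell_j^2/u_j^2<\infty$, the martingale strong law gives $M_j/u_j\to0$ a.s. By (23), $\lambda_{\rm as}\le(1-q)/2$.

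The event in (24) with $l=0$ has probability at least $q^j=e^{-o(u_j)}$. Hence $\lambda_p\ge1/2$ for every $p>0$.

**Example 2.** Take $\ell_1=\rho+1$ and $\ell_{j+1}=(1+\omega_j)\ell_j$, where $\omega_j=(1+\ln j)^{-1/2}$. Since $1/j\le\omega_j\le1$ and $\omega_j\to0$, all the requirements on $(\ell_j)$ hold. We have $\mathbb EM_j^2\le\ell_ju_j=o(u_j^2)$, so (23) gives $\lambda_{\rm pr}\le(1-q)/2$.

Choose $b>0$ with $q^b\ge2^{-1/2}$. For large $k$, take $\lfloor2^k/m_k\rfloor$ disjoint groups of $m_k=\lfloor bk\rfloor$ consecutive indices in $[2^k,2^{k+1})$. The probability that no group has all its events $\Omega^1_\cdot$ occurring is at most

$$(1-2^{-k/2})^{\lfloor2^k/m_k\rfloor},$$

which is summable in $k$. So almost surely, for all large $k$, (24) holds for some $j=l+m_k$ in this range.

Since $(\omega_j)$ decreases, $u_j\ge(1+\omega_j)^{m_k}u_l$. Also $m_k\omega_j\to\infty$, and hence $u_l=o(u_j)$. Along these indices,

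$$\ln\|\Phi(u_j,0)\|\ge\ln\|\Phi(u_j,u_l)\|-2u_l\ge u_j/2-o(u_j).$$

Therefore $\lambda_{\rm as}\ge1/2$.

Finally, subtract $(\frac12-\frac q4)I$ from both coefficient matrices. This lowers every exponent by $\frac12-\frac q4$, preserves the width, and keeps the norms below $3$. Example 1 then gives (a), and Example 2 gives (b). ∎

## V. Conclusion

For bounded linear subsystems of infinite width, switched by a semi-Markov signal satisfying Assumption 1, the mean logarithmic growth rate decides exponential stability in probability, almost surely and in small moments. Under Markov switching it also decides whether coupled multiple Lyapunov functions exist. The gaps between the exponents tend to zero as the width grows, but they can be positive at every finite width.

The criterion is an infinite-horizon limit, so it is not by itself a finite test. Unlike [7], we obtain an exponential bound only for upper deviations, and we control lower deviations only in $L^1$. Nonlinear subsystems, unbounded coefficients and heavy-tailed sojourn times are not covered.
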